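# The worst-case cost of identification strategies in block coordinate descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Active BCDM of Lopes, Santos and Silva is a randomized block coordinate descent method that periodically identifies the blocks that are null and stationary, and samples them $\delta$ times less often than the others. Its standard complexity bound is $\delta$ times larger than that of uniform sampling. We ask whether this loss can actually occur, and prove that it can. For smooth $\mu$-strongly convex problems with $m$ sign-constrained variables, the worst-case number of iterations is $\Theta(m\delta\mu^{-1}\log(1/\varepsilon))$ whenever $\delta$ is large and $e^{-c\sqrt\delta}\le\mu\le 1/2$. The loss is caused by returning blocks to the low-probability set. We then analyze a variant that never does so and tests the blocks once every $\delta_F$ sweeps on average. Its worst-case number of sweeps is $\Theta\big((\mu^{-1}+\sqrt{\delta\delta_F/\mu})\log(1/\varepsilon)\big)$ for $\delta\ge\delta_F\ge1$. The upper bound is global and needs neither strict complementarity nor a unique solution.

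**Key words:** Block coordinate descent, active-set identification, adaptive sampling, lower complexity bounds and $\ell_1$ regularization.

**AMS Classification:** 90C25, 90C06, 90C60, 68W20

## 1 Introduction

Coordinate descent methods change a few variables at a time, and owe their popularity to the low cost of doing so. When the solution is sparse, most of their steps visit a null variable and leave it unchanged. Practical codes therefore estimate which variables vanish at the solution and concentrate on the remaining ones [3, 15].

The theory of randomized block coordinate descent methods (BCDM) is well developed for fixed probabilities [10, 13, 15]. With $m$ blocks and strong convexity constant $\mu$, uniform sampling reduces the error by a factor $\varepsilon$ in $O(m\mu^{-1}\log(1/\varepsilon))$ iterations. Research on identification includes bounds on the time needed to find the active set of a nondegenerate problem [14], progress guarantees for working-set methods that solve a sequence of restricted problems [1, 5], and identification-based sampling in which each change of distribution is paid for in the rate [4].

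Lopes, Santos and Silva [8] proposed the Active BCDM, later parallelized in [9]. It alternates cycles of random steps with tests that split the blocks into two sets, one of them sampled $\delta$ times more often than the other. For their default splitting rule, the tuned values of $\delta$ range from $10^4$ to $10^6$. They observe [8, Section 5] that the analysis must allow for a wrong splitting, which worsens the rate. In view of their experiments, they call the resulting comparison with uniform sampling a "false impression".

This suggests a question: *can the splitting really be wrong in every cycle?* It seems unlikely. Each test gives the high probability to every block that is able to move, and a cycle lasts only a few sweeps. We are not aware of any lower bound for this method, or of a global upper bound better than the one given by the smallest probability.

We show that the answer is yes, and that the whole factor $\delta$ can be lost (Theorem 1). We also show that the loss becomes an additive square-root term if a block never returns to the low-probability set (Theorems 2 and 3). With suitable parameters, this variant solves $O\big((\bar m/\mu+m/\sqrt\mu)\log(1/\varepsilon)\big)$ block subproblems, where $\bar m$ is the expected number of blocks that ever receive the high probability. The other blocks are thus charged at the rate that accelerated methods [7] obtain by momentum.

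The text is organized as follows. Section 2 contains the problem and the basic inequalities. Section 3 recalls the Active BCDM and its standard bound. Section 4 proves that this bound is attained. The variant is analyzed in Section 5, and Section 6 discusses the scope of the results.

## 2 Background

We consider the problem

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\sum_{i=1}^m\psi_i(x_{(i)}), \tag{1}$$

where $x=\sum_iU_ix_{(i)}$ is a decomposition into blocks and $f$ is convex and differentiable. Each $\psi_i$ is closed, convex and positively homogeneous, with $\psi_i(0)=0$, and may take the value $+\infty$. This covers sign constraints, Lasso, group Lasso and $\ell_1$-regularized logistic regression. We assume that (1) has a solution, denote the optimal value by $F^*$, and write $\Delta_k=F(x^k)-F^*$.

Each block has a Euclidean norm $\|v\|_i^2=L_iv^TB_iv$, where $B_i$ is positive definite and $L_i$ is the corresponding block Lipschitz constant of $\nabla f$. Thus

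$$f(x+U_ih)\le f(x)+\nabla_if(x)^Th+\tfrac12\|h\|_i^2 . \tag{2}$$

We put $\|x\|_B^2=\sum_i\|x_{(i)}\|_i^2$ and reserve $\|\cdot\|$ for the standard norm. The linear rates are stated under the growth condition

$$F(x)-F^*\ge\frac\mu2\min_{x^*\in\operatorname{argmin}F}\|x-x^*\|_B^2\quad\text{whenever }F(x)\le F(x^0), \tag{3}$$

with $\mu\in(0,1]$. It holds if $f$ is $\mu$-strongly convex in the norm $\|\cdot\|_B$.

For $x\in\operatorname{dom}F$, let $h_i(x)$ be the minimizer of

$$Q_i(h)=\nabla_if(x)^Th+\tfrac12\|h\|_i^2+\psi_i(x_{(i)}+h)-\psi_i(x_{(i)}),$$

and let $D_i=-Q_i(h_i(x))$. Given a solution $x^*$, define

$$G_i=\nabla_if(x)^T(x_{(i)}-x^*_{(i)})+\psi_i(x_{(i)})-\psi_i(x^*_{(i)}),\qquad R_i=\|x_{(i)}-x^*_{(i)}\|_i .$$

The following inequalities are standard (cf. [10, 15]).

**Lemma 1.** *With $h_i=h_i(x)$,*

(i) *$F(x+U_ih_i)\le F(x)-D_i$ and $D_i\ge\frac12\|h_i\|_i^2$;*

(ii) *$F(x)-F^*\le\sum_iG_i$;*

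(iii) *$\frac12\|x_{(i)}+h_i-x^*_{(i)}\|_i^2-\frac12R_i^2\le D_i-G_i$;*

(iv) *$D_i\ge\vartheta G_i-\frac12\vartheta^2R_i^2$ for $\vartheta\in[0,1]$, and for all $\vartheta\ge0$ if $x_{(i)}=0$.*

*Proof.* The first part of (i) follows from (2), and (ii) from the convexity of $f$. By strong convexity, $Q_i(h)\ge-D_i+\frac12\|h-h_i\|_i^2$. Taking $h=0$ completes (i), and taking $h=x^*_{(i)}-x_{(i)}$ gives (iii). For (iv), use $-D_i\le Q_i(\vartheta(x^*_{(i)}-x_{(i)}))$ with the convexity of $\psi_i$, or with its homogeneity if $x_{(i)}=0$. □

## 3 Active BCDM

Fix $\delta\ge1$, which is called $\delta_{DP}$ in [8]. Given a partition $\mathcal I\cup\mathcal J$ of the blocks, iteration $k$ draws block $i$ with probability

$$q_k:=\frac{\delta}{\delta|\mathcal I|+|\mathcal J|}\ \text{ if }i\in\mathcal I,\qquad \frac{q_k}{\delta}\ \text{ if }i\in\mathcal J. \tag{4}$$

Algorithm 1 is the method of [8] with its default choice of $\mathcal J$, given in [8, (23)]. We omit the stopping criterion.

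**Algorithm 1** (Active BCDM)

1. Choose $x^0$ and $\delta_F>0$. Set $\mathcal J=\emptyset$ and $c_s=10$.
2. (*Cycle.*) Repeat $c_s$ times: draw $i$ according to (4) and set $x^{k+1}=x^k+U_ih_i(x^k)$.
3. (*Test.*) At the current point $x$, set $\mathcal J=\{i\mid x_{(i)}=0\text{ and }h_i(x)=0\}$, and let $\mathcal I$ be its complement.
4. Set $c_s=\lceil\delta_F|\mathcal I|\rceil$ and return to Step 2.

The experiments of [8] also clip $c_s$ to the interval $[10,n]$. Our results cover both versions.

A block is *promoted* when it passes from $\mathcal J$ to $\mathcal I$, and *demoted* in the opposite case. We call $\tau_k=\sum_{j<k}q_j$ the number of *sweeps*. During one sweep, each block of $\mathcal I$ is drawn once on average. A sweep takes $|\mathcal I|+|\mathcal J|/\delta\le m$ iterations.

The usual argument [13, 15] gives the following bound.

**Proposition 1.** *Under (3), for any rule that selects $\mathcal I$ and $\mathcal J$ from the past,*

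$$\mathbb E\Delta_k\le\Big(1-\frac{\mu}{4m\delta}\Big)^k\Delta_0 .$$

*Proof.* Let $x^*$ be the solution nearest to $x^k$. Lemma 1(ii) and (iv), with $\vartheta=\mu/2$, give $\sum_iD_i\ge(\vartheta-\vartheta^2/\mu)\Delta_k=\mu\Delta_k/4$. Every block has probability at least $1/(m\delta)$, so the result follows from Lemma 1(i). □

Uniform sampling is the case $\delta=1$.

## 4 A lower bound for Active BCDM

Up to a quadratic term, our objective is a smoothed maximum of affine functions, one for each cycle. Each test promotes variables that have large negative partial derivatives. A very small movement of these variables activates the next affine function, which transfers the large derivatives to variables in $\mathcal J$. The effect resembles the classical zigzagging of constrained gradient methods [16].

The difficulty is to preserve convexity, since the gradient in one cycle must account for the decrease in all later cycles. We achieve this with variables that act on different dyadic time scales.

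### 4.1 The problem

Fix $\delta_F>0$ and put

$$a=\min\{\delta_F/2,\ 1/(1+\delta_F)\},\qquad P=2+\lceil400/a\rceil .$$

The letter $C$ denotes constants that depend only on $a$. The constant $\gamma\in(0,1/2)$ is taken small enough in terms of $a$.

Given $\mu\le1/2$, let $d\ge0$ be the integer with $2^{d+1}\le1/\mu<2^{d+2}$. Let $r=\lfloor\gamma^3\delta\rfloor$, and assume that

$$r\ge\max\{2,d^2\}. \tag{5}$$

Define

$$T=r2^d,\qquad E_t=2^{-t/T},\qquad\kappa=\frac1{a\delta},\qquad S=\frac{r+d^2}{\gamma},\qquad b=24\kappa S .$$

Since $b\le48\gamma^2/a$, we have $48\kappa\le b\le\gamma$. Also, $d+1\le\gamma S$.

For the *levels* $\ell=0,\dots,d$, set

$$(r_\ell,\nu_\ell^2)=(1,\gamma/d)\ \text{ if }\ell<d,\qquad(r_d,\nu_d^2)=(r,\gamma).$$

Then $\sum_\ell\nu_\ell^2\le2\gamma$ and $\sum_\ell r_\ell/\nu_\ell^2=S$.

Fix an integer horizon $H>2T$. A *group* is a triple $g=(\ell,t_g,\sigma)$, where $\ell$ is a level, $t_g\le H+T$ is a positive multiple of $2^\ell$, and $\sigma$ is a residue modulo $P$. Its parameters are

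$$\alpha_g=\sqrt{E_{t_g}}/\nu_\ell,\qquad\beta_g=\sqrt{E_{t_g}}\,\nu_\ell,\qquad\mu_g=2^{-\ell}.$$

They satisfy

$$\alpha_g\beta_g=E_{t_g},\qquad\beta_g\le\alpha_g/2,\qquad\kappa\alpha_g\le b\beta_g/24. \tag{6}$$

For each *stage* $t=0,\dots,H$, define a vector $\pi_t$, indexed by the groups, by

$$\pi_{t,g}=\begin{cases}\beta_g,&\text{if }t\ge t_g\quad(g\text{ is released}),\\ \alpha_g,&\text{if }t<t_g\le t+r_\ell2^\ell\text{ and }t\equiv\sigma \pmod P\quad(g\text{ is lit}),\\ -\beta_g,&\text{otherwise}\quad(g\text{ is dark}).\end{cases}$$

Let $\mathcal L_t$ be the set of groups lit at stage $t$. It has exactly $r_\ell$ groups of level $\ell$, all with $t<t_g\le t+T$. Hence

$$\tfrac12SE_{t+1}\le\sum_{g\in\mathcal L_t}\alpha_g^2\le SE_{t+1}. \tag{7}$$

Consider the affine functions $w_t(z)=b\sum_{j=1}^tE_j+\pi_t^Tz$. We smooth their minimum as in [12], setting

$$W(z)=\min\Big\{\sum_{t=0}^H\zeta_tw_t(z)+\frac\eta2\|\zeta\|^2\ \Big|\ \zeta\ge0,\ \sum_t\zeta_t=1\Big\},\qquad\eta=\kappa E_H .$$

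The function $W$ is concave. Its gradient is $\sum_t\zeta_t\pi_t$, where $\zeta=\zeta(z)$ is the minimizer, and is Lipschitz continuous with some constant $\Lambda$. The optimality conditions for $\zeta$ give

$$w_s(z)\ge w_t(z)+\eta\ \text{ for some }t\quad\Longrightarrow\quad\zeta_s=0. \tag{8}$$

In particular, $\zeta_0=1$ near $z=0$.

Each group $g$ now receives $N$ scalar variables, whose mean is denoted by $z_g$. We add as many auxiliary variables as there are grouped ones, and call the total number $m$. The problem is to minimize, subject to $x\ge0$,

$$f(x)=\frac12\sum_g\sum_{i\in g}(x_i-z_g)^2+\frac N2\sum_g\mu_gz_g^2-NW(z)+\frac12\sum_{i\text{ aux.}}\Big(x_i-\frac1m\Big)^2. \tag{9}$$

The quadratic part has eigenvalues $1$ and $\mu_g$, so $f$ is $2^{-d}$-strongly convex in the standard norm. We use scalar blocks with $B_i=1$ and $L_i=L:=1+\Lambda/N$. These Lipschitz constants are asymptotically exact as $N\to\infty$. For $N\ge\Lambda$, the function $f$ is $\mu$-strongly convex in $\|\cdot\|_B$.

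A step on a variable $i\in g$ is

$$x_i\leftarrow\Big[\Big(1-\frac1L\Big)x_i+\frac{y_g}L\Big]_+,\qquad y_g:=(1-\mu_g)z_g+\partial_gW(z). \tag{10}$$

### 4.2 Averaging

We run Algorithm 1 from $x^0=0$ and let $N\to\infty$ with all other parameters fixed. The symbol $o(1)$ refers to this limit and is uniform in the iteration index.

Let $k_0=10$, and let *cycle $t$* lead from $x^{k_{t-1}}$ to $x^{k_t}$. The auxiliary variables never enter $\mathcal J$. Hence $|\mathcal I|\ge m/2$, and for large $N$

$$1/m\le q_k\le2/m,\qquad a\le\tau_{k_t}-\tau_{k_{t-1}}\le1/a. \tag{11}$$

Since $\partial_gW\le\alpha_g$, induction on (10) shows that the variables of $g$ never exceed $\alpha_g/\mu_g$. The value produced by (10) is therefore $[y_g]_++o(1)$.

Let $\varphi_g$ be the fraction of the variables of $g$ that are positive. Let $N\chi_g$ count the draws made so far from $g\cap\mathcal J$. For a process $X$, define its *drift* by

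$$\dot X(k)=q_k^{-1}\,\mathbb E[X(k+1)-X(k)\mid\text{past}].$$

Then

$$\dot\varphi_g\le1,\qquad\dot\chi_g\le1/\delta,\qquad\dot z_g=[y_g]_+-z_g+o(1)\ \text{ if }g\subset\mathcal I. \tag{12}$$

The increments of $z_g$, $\varphi_g$ and $\chi_g$ are at most a fixed multiple of $1/N$, while $k_H$ is at most a fixed multiple of $N$. By Kolmogorov's maximal inequality, with probability tending to one, the martingale parts of all these processes are bounded by $N^{-1/4}$ up to $k_H$. From now on we work on this event, with $N$ large. For these processes, and for their fixed affine combinations,

$$X(k)-X(j)=\sum_{i=j}^{k-1}q_i\dot X(i)+o(1),\qquad j\le k\le k_H. \tag{13}$$

**Lemma 2.** *Let $v\ge0$. Suppose that $\dot X(i)\ge v$ for every $i\in[j,k)$ with $X(i)\le\xi$. Then*

$$X(k)\ge\min\{\xi,\ X(j)+v(\tau_k-\tau_j)\}-o(1).$$

*Proof.* If $X\le\xi$ throughout $[j,k)$, apply (13). Otherwise, let $i$ be the last index in $[j,k)$ with $X(i)>\xi$. Then $X(i+1)\ge\xi-o(1)$, and (13) applies from $i+1$ with nonnegative drifts. □

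### 4.3 Following the cycles

The *age* of an iterate $x^k$ of cycle $t$ is $\tau_k-\tau_{k_{t-1}}$. Put $\omega=300\kappa$, so that $\omega\le a/4$ for small $\gamma$.

**Definition 1.** *An iterate of cycle $t$ is* regular *if $\zeta$ is supported on $\{t-1,t\}$ and, when the age is at least $\omega$, $\zeta_t=1$. A test point $x^{k_t}$ is regular if $\zeta_t=1$.*

The point $x^{k_0}$ is regular, because $z=o(1)$ there. The next two lemmas show that regularity persists.

**Lemma 3.** *Let $1\le t\le H$ and $k_{t-1}<k\le k_t$, and suppose that $x^{k_0},\dots,x^{k-1}$ are regular. The following bounds hold at $x^j$ for $k_{t-1}\le j\le k$, with $j<k$ in the case of drifts.*

(i) *If $t_g>t$, then $z_g\le a\beta_g/16$.*

(ii) *If $g\in\mathcal L_t$, then $z_g\le6\kappa\alpha_g$ and $\dot z_g\le8\kappa\alpha_g$.*

(iii) *If $t_g=t$ and $g$ is dark at stage $t-1$, then $z_g\le C\kappa\alpha_g$ and $\dot z_g\le C\kappa\alpha_g$.*

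(iv) *If $t_g\le t$, then $z_g\le C\beta_g\min\{2^\ell,\ t-t_g+1\}$.*

(v) *If $t>t_g+2^\ell$, then $z_g\ge a\beta_g2^\ell/8$. The same holds if $\ell=0$, $g\in\mathcal L_{t_g-1}$ and $t>t_g$.*

*Proof.* We consider only iterates up to $x^k$. If $g\in\mathcal L_{t_g-1}$, call the first iterate of age at least $\omega$ in cycle $t_g$ the *departure* of $g$. Otherwise, its departure is the last iterate of cycle $t_g$.

*Before the departure.* We claim that $\varphi_g\le400\kappa$ up to the departure. As long as this bound holds, $\varphi_g\le1/2$, and induction on (10) shows that every variable of $g$ is at most $2\alpha_g$. By (6),

$$z_g\le2\alpha_g\varphi_g\le800\kappa\alpha_g\le34b\beta_g\le a\beta_g/16. \tag{14}$$

Consequently, whenever $\partial_gW=-\beta_g$, we have $y_g\le-\beta_g/2$, and (10) sets the drawn variable to zero.

The test that precedes cycle $s$ is made at a point with $\nabla W=\pi_{s-1}$. If $g$ is lit or released at stage $s-1$, then $y_g>0$ there, so $g\subset\mathcal I$ during cycle $s$. If $g$ is dark at stage $s-1$, the test puts only its positive variables in $\mathcal I$. We obtain three rules for cycle $s$.

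(a) If $g$ is dark at stage $s-1$, the fraction of its variables that are positive or belong to $\mathcal I$ stays below $\varphi_g(k_{s-1})+\kappa+o(1)$. Indeed, by (11)–(13), $\chi_g$ grows by at most $\kappa+o(1)$.

(b) If $g$ is lit at stage $s-1$, then $\varphi_g$ grows by at most $\omega+o(1)$ before the age reaches $\omega$. If $g$ is dark at stage $s$, it does not grow in the rest of the cycle.

(c) If $g$ is dark at stages $s-1$ and $s$, then $\varphi_g$ does not increase and $\dot\varphi_g=-\varphi_g$.

Initially $\varphi_g(k_0)=o(1)$. Between two consecutive lit stages there are $P-2$ cycles of type (c), which last at least $400$ sweeps in total. Apply Lemma 2 to $-\varphi_g$, with $\xi=-\kappa$ and $v=\kappa$. It shows that these cycles bring $\varphi_g$ down to at most $\kappa+o(1)$.

Thus, if $g\in\mathcal L_s$ and $s\ge1$, cycle $s$ starts with $\varphi_g\le\kappa+o(1)$, and the fraction in (a) stays below $2\kappa+o(1)$. By (b) and (c), $\varphi_g$ then stays below $302\kappa+o(1)$. Rule (a) may add $\kappa+o(1)$ in cycle $t_g$. The threshold $400\kappa$ is never reached, which proves the claim.

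Item (i) is (14). Items (ii) and (iii) follow from (a), from $z_g\le2\alpha_g\varphi_g$, and from

$$\dot z_g\le2\alpha_g\big(|g\cap\mathcal I|/N+1/\delta\big),\qquad 1/\delta\le\kappa .$$

*After the departure.* Now $g\subset\mathcal I$ and $\partial_gW=\beta_g$, so

$$\dot z_g=\beta_g-2^{-\ell}z_g+o(1).$$

Together with (11), (13) and (14), this gives $z_g\le C\beta_g(t-t_g+1)$. Lemma 2, applied to $-z_g$ with $\xi=-2\beta_g2^\ell$ and $v=0$, gives $z_g\le3\beta_g2^\ell$. This proves (iv), which is immediate from (14) before the departure.

Finally, $\dot z_g\ge\beta_g/3$ whenever $z_g\le\beta_g2^\ell/2$. In both cases of (v), at least $a2^\ell/2$ sweeps have elapsed since the departure. Lemma 2 gives $z_g\ge a\beta_g2^\ell/6-o(1)$. □

**Lemma 4.** *The iterates $x^{k_0},\dots,x^{k_H}$ are all regular.*

*Proof.* We argue by induction, with $k$ and $t$ as in Lemma 3. By Lemma 3(ii) and (7),

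$$\sum_{g\in\mathcal L_t}(\alpha_g+\beta_g)z_g\le12\kappa SE_{t+1}=\tfrac12bE_{t+1}. \tag{15}$$

*Later stages.* Let $s>t$. Then $\pi_{s,g}\ge\pi_{t,g}$ unless $g\in\mathcal L_t$. By (15),

$$w_s-w_t\ge bE_{t+1}-\tfrac12bE_{t+1}\ge\eta,$$

so $\zeta_s=0$ by (8).

*Earlier stages.* Let $s\le t-2$ and $M=\min\{t-s,T\}$. We have

$$w_s-w_t=-b\sum_{j=s+1}^tE_j+\sum_g(\pi_{s,g}-\pi_{t,g})z_g,\qquad\sum_{j=s+1}^tE_j\le2E_sM .$$

Groups with $t_g\le s$ contribute zero, and groups dark at stage $t$ contribute a nonnegative amount. Those in $\mathcal L_t$ are controlled by (15).

The remaining groups have $s<t_g\le t$ and contribute at least $-2\beta_gz_g$ each. For fixed $\ell$ and $\sigma$, the integer intervals $[t_g,t_g+2^\ell)\cap(s,t]$ are disjoint and have $\min\{2^\ell,t-t_g+1\}$ elements. On each of them, $E_j\ge E_{t_g}/2$. Lemma 3(iv) therefore gives

$$\sum_{s<t_g\le t}2\beta_gz_g\le CP\sum_\ell\nu_\ell^2\sum_{j=s+1}^tE_j\le C\gamma E_sM .$$

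Call $g\in\mathcal L_s$ *mature* if Lemma 3(v) applies to it. The contribution of a mature group exceeds $-2\beta_gz_g$ by at least

$$\alpha_gz_g\ge aE_{t_g}2^\ell/8\ge aE_s2^\ell/16 .$$

The sum of $2^\ell$ over the mature groups is at least $M/8$, as the following cases show.

- If $t-s<4$, the group of level $0$ in $\mathcal L_s$ with $t_g=s+1$ is mature.
- If $4\cdot2^\ell\le t-s<8\cdot2^\ell$ with $\ell<d$, the group of level $\ell$ in $\mathcal L_s$ has $t_g\le s+2^\ell$ and is mature.
- If $t-s\ge4\cdot2^d$, the $i$-th group of level $d$ in $\mathcal L_s$ has $t_g\le s+i2^d$ and is mature when $(i+2)2^d\le t-s$. There are at least $\min\{r,(t-s)2^{-d}/4\}$ such groups.

Since $b\le\gamma$, we conclude that $w_s-w_t\ge(a/128-C\gamma)E_sM\ge\eta$. Hence $\zeta_s=0$, and $\zeta$ is supported on $\{t-1,t\}$ at $x^k$.

*The passage from stage $t-1$ to stage $t$.* Write

$$\theta:=\frac{w_{t-1}-w_t}{E_t}=-b+\theta^+-\theta^- ,$$

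where $\theta^+$ and $\theta^-$ collect the terms in $z$ with positive and negative coefficients. The positive coefficients belong to the groups of $\mathcal L_{t-1}$ and equal $(\alpha_g\pm\beta_g)/E_t\ge\alpha_g/(2E_t)$.

The sum $\theta^-$ has coefficient $(\alpha_g+\beta_g)/E_t$ on $\mathcal L_t$, and $2\beta_g/E_t$ on the groups of Lemma 3(iii). There are at most $P(d+1)\le P\gamma S$ groups of the latter kind, and each has $\alpha_g\beta_g=E_t$. By Lemma 3(ii), (iii) and (7),

$$\theta^-\le b/2+C\gamma b\le b,\qquad\dot\theta^-\le2b/3+C\gamma b\le b .$$

In particular, $\theta\ge-2b$. Moreover, $\theta^+\le3b$ whenever $\theta\le b$.

The groups of $\mathcal L_{t-1}$ lie in $\mathcal I$, so (12) gives $\dot z_g\ge[\partial_gW]_+-z_g-o(1)$ for them. Therefore, at the iterates of cycle $t$ that precede $x^k$,

$$\theta\le b\quad\Longrightarrow\quad\dot\theta\ge\frac1{2E_t}\sum_{g\in\mathcal L_{t-1}}\alpha_g[\partial_gW]_+-5b. \tag{16}$$

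If $\theta\le-\kappa$, then (8) and regularity give $\nabla W=\pi_{t-1}$. In that case (7) and (16) yield $\dot\theta\ge S/4-5b\ge S/5$. By Lemma 2, $\theta\ge-\kappa-o(1)$ once the age reaches $10b/S=240\kappa$.

The group of level $0$ in $\mathcal L_{t-1}$ with $t_g=t$ has $\partial_gW\ge\beta_g$ at every regular iterate of this cycle. Thus (16) gives $\dot\theta\ge1/2-5b\ge1/4$ whenever $\theta\le2\kappa$. A second application of Lemma 2 shows that $\theta\ge2\kappa-o(1)\ge\kappa$ if the age is at least $\omega$. Then $\zeta_{t-1}=0$ by (8), and $x^k$ is regular. □

### 4.4 The main result

**Theorem 1.** *For every $\delta_F>0$ there is $c>0$ with the following property. Let*

$$\delta\ge1/c,\qquad e^{-c\sqrt\delta}\le\mu\le1/2,\qquad0<\varepsilon\le c,\qquad 0<p<1 .$$

*There is a problem $\min_{x\ge0}f(x)$ with $m$ scalar blocks, where $f$ has a Lipschitz gradient and is $\mu$-strongly convex in $\|\cdot\|_B$, on which Algorithm 1 started at $x^0=0$ satisfies, with probability at least $p$,*

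$$\Delta_k>\varepsilon\Delta_0\qquad\text{for all }\ k\le c\,\frac{m\delta}{\mu}\log\frac1\varepsilon .$$

*Proof.* For small $c$, the hypotheses imply (5). Take

$$t=T\big\lfloor\tfrac12\log_2(1/\varepsilon)\big\rfloor,\qquad H=t+2T,$$

and take $N$ so large that the preceding estimates hold with probability at least $p$.

Compare the iterates $x=x^{k_t}$ and $x'=x^{k_H}$. At least $r$ groups of level $d$ have $t<t_g\le t+T$. Each of them has $\beta_g^2\ge\gamma E_t/2$, and Lemma 3(i) and (v) give $z'_g-z_g\ge a\beta_g2^d/16$. Hence

$$\|x-x'\|^2\ge Nr\,\frac{a^2\gamma}{512}\,4^dE_t .$$

Since $F(x')\le F(x)$ and $f$ is $2^{-d}$-strongly convex, both points lie within $(2^{d+1}\Delta_{k_t})^{1/2}$ of the solution. Therefore

$$\Delta_{k_t}\ge\frac{2^{-d}}8\|x-x'\|^2\ge\frac{a^2\gamma}{4096}NTE_t .$$

On the other hand, $W(z)\le W(0)+\pi_0^Tz$ by concavity. With (9), (7) and (5), this gives

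$$\Delta_0\le1+N\sum_{g\in\mathcal L_0}\frac{\alpha_g^2}{2\mu_g}\le1+\frac{N2^dS}2\le\frac{2NT}\gamma .$$

As $E_t\ge\sqrt\varepsilon$, we get $\Delta_{k_t}/\Delta_0\ge a^2\gamma^2\sqrt\varepsilon/8192>\varepsilon$ for small $c$. Finally, $k_t\ge amt/2$ by (11), and $T\ge\gamma^3\delta/(8\mu)$. The result follows because $\Delta_k$ is nonincreasing. □

Proposition 1 is therefore sharp for Algorithm 1. On the same problem, uniform sampling attains $\mathbb E\Delta_k\le\varepsilon\Delta_0$ as soon as $k\ge4m\mu^{-1}\log(1/\varepsilon)$.

**Remark 1.** The construction has three immediate extensions.

(a) *Regularized form.* Replace $f$ by $f-\lambda\sum_ix_i$ and the constraint by the term $\lambda\|x\|_1$. If $2\lambda$ exceeds every partial derivative of $f$ on the initial level set, the steps, the tests and the solution are unchanged.

(b) *Sparse solutions.* Append $\lfloor\delta m\rfloor$ variables with cost $x_i^2/2$. They remain in $\mathcal J$ after the first test, and $1/q_k\le2m$ from then on, so the proof works with $a/2$ in place of $a$. At most a fraction $1/\delta$ of the solution is now nonzero. The method still makes $\Omega(\delta\mu^{-1}\log(1/\varepsilon))$ tests, each requiring a full gradient.

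(c) *Other schedules.* The cycle lengths enter the proof only through (11), so they may vary within fixed multiples of a sweep. The proof also remains valid if a variable is promoted as soon as it moves, because $\chi_g$ already counts such variables.

## 5 Active BCDM without demotions

In the example above, the same variables are promoted and demoted many times. We now keep in $\mathcal J$ only blocks that have never been found nonstationary. As in loopless variance reduction [6], a coin toss replaces the cycle.

**Algorithm 2** (Active BCDM without demotions)

1. Choose $x^0\in\operatorname{dom}F$, $\delta_F\ge1$, and a nonempty set $\mathcal I$ containing the nonzero blocks of $x^0$. Let $\mathcal J$ be its complement, and set $k=0$.
2. Compute $q_k$, draw $i$ according to (4), and set $x^{k+1}=x^k+U_ih_i(x^k)$.
3. Promote $i$ if $i\in\mathcal J$ and $h_i(x^k)\ne0$.
4. (*Test.*) Independently, with probability $q_k/\delta_F$, promote every $j\in\mathcal J$ with $h_j(x^k)\ne0$.
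5. Increase $k$ and return to Step 2.

Let $K(\tau)=\min\{k\mid\tau_k\ge\tau\}$. Since $1/m\le q_k\le1$, this is a bounded stopping time and $\tau_{K(\tau)}<\tau+1$.

The proof below uses the Lyapunov function of the uniform method [10, 13]. The error caused by $\mathcal J$ is charged partly to the decrease of $F$ and partly to promotions, which happen at most once per block. The latter idea is a quantitative relative of Clarkson's observation [2] that adding all violated constraints captures a new element of an optimal basis.

**Theorem 2.** *Let $x^*$ be any solution of (1) and $R=\|x^0-x^*\|_B$. For every $\tau>0$, Algorithm 2 satisfies*

$$\mathbb E\Delta_{K(\tau)}\le\frac1\tau\Big(\frac{R^2}2+\Delta_0+R\sqrt{8\delta\delta_F\Delta_0}\Big). \tag{17}$$

*If (3) holds, then*

$$\mathbb E\Delta_{K(\tau)}\le2^{-\lfloor\tau/(\tau_*+1)\rfloor}\Delta_0,\qquad\tau_*:=\frac4\mu+8\sqrt{\frac{\delta\delta_F}\mu}. \tag{18}$$

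*Proof.* All blocks in $\mathcal J$ are null, so $R_i=\|x^*_{(i)}\|_i$ for them. At $x^k$, put

$$\mathcal V_k=\{i\in\mathcal J\mid h_i(x^k)\ne0\},\qquad\xi_k=\sum_{i\in\mathcal V_k}\sqrt{2D_i}\,R_i .$$

Optimizing over $\vartheta\ge0$ in Lemma 1(iv) gives $G_i\le\sqrt{2D_i}\,R_i$ for $i\in\mathcal J$. By Lemma 1(ii),

$$\Delta_k\le\sum_{i\in\mathcal I}G_i+\xi_k. \tag{19}$$

Let $\Psi_k=\frac12\|x^k-x^*\|_B^2+\Delta_k$. By Lemma 1(i) and (iii), a step on $i\in\mathcal I$ changes $\Psi$ by at most $-G_i$. A step on $i\in\mathcal J$ changes it by at most

$$\tfrac12\|h_i\|_i^2+\|h_i\|_iR_i-D_i\le\sqrt{2D_i}\,R_i .$$

With (19) and $\delta\ge1$, we obtain

$$\mathbb E[\Psi_{k+1}\mid\text{past}]\le\Psi_k-q_k\Delta_k+2q_k\xi_k. \tag{20}$$

A block $i\in\mathcal V_k$ is drawn with probability $q_k/\delta$, and then $F$ decreases by at least $D_i$. It is promoted with probability at least $q_k/\delta_F$, and this can happen only once. Summing over the iterations gives

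$$\mathbb E\sum_kq_k\sum_{i\in\mathcal V_k}D_i\le\delta\Delta_0,\qquad\mathbb E\sum_kq_k\sum_{i\in\mathcal V_k}R_i^2\le\delta_FR^2. \tag{21}$$

By the Cauchy–Schwarz inequality, $\mathbb E\sum_kq_k\xi_k\le R\sqrt{2\delta\delta_F\Delta_0}$. Now sum (20) over $k<K(\tau)$. Since $\Delta_k$ is nonincreasing, $\sum_{k<K(\tau)}q_k\Delta_k\ge\tau\Delta_{K(\tau)}$, and (17) follows.

Under (3), we may choose $x^*$ with $R^2\le2\Delta_0/\mu$. Then (17) gives $\mathbb E\Delta_{K(\tau_*)}\le\Delta_0/2$. The state reached at that stopping time is an admissible initial state, so the argument can be repeated conditionally. Each repetition takes fewer than $\tau_*+1$ sweeps, which proves (18). □

If $\mu\le1/(\delta\delta_F)$, then $\tau_*\le12/\mu$, and Algorithm 2 matches the bound for uniform sampling up to a constant. Where this range meets that of Theorem 1, the worst cases of the two algorithms differ by a factor of order $\delta$. When few blocks are promoted, Algorithm 2 also improves on the uniform bound.

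**Corollary 1.** *Assume (3), let $0<\varepsilon\le1/2$, and take $\delta=\delta_F=\mu^{-1/2}$. Algorithm 2 attains an expected error of at most $\varepsilon\Delta_0$ after solving, on average,*

$$O\Big(\Big(\frac{\bar m}\mu+\frac m{\sqrt\mu}\Big)\log\frac1\varepsilon\Big)$$

*block subproblems, tests included. Here $\bar m$ is the expected final size of $\mathcal I$.*

*Proof.* Use (18) with $\tau_*=12/\mu$ and $\tau=(\tau_*+1)\lceil\log_2(1/\varepsilon)\rceil$. Since $1/q_k\le|\mathcal I|+m/\delta$, the expected number of iterations is at most $(\tau+1)(\bar m+m/\delta)$. The expected number of tests is at most $(\tau+1)/\delta_F$, and each solves at most $m$ subproblems. □

Both terms in $\tau_*$ are necessary. For the second one we replicate the variables of Nesterov's tridiagonal example [11, Section 2.1].

**Theorem 3.** *Let $\delta\ge\delta_F\ge1$, $0<\mu\le1/2$ and $\tau>0$. There is a nonnegative Lasso problem, $\mu$-strongly convex in $\|\cdot\|_B$, on which Algorithm 2 with $x^0=0$ and initial set $\mathcal I=\{i\mid h_i(0)\neq0\}$ satisfies*

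$$\mathbb E\Delta_{K(\tau)}\ge\exp\Big(-10-\frac{12\,\tau}{\max\{1/\mu,\ \sqrt{\delta\delta_F/\mu}\}}\Big)\Delta_0 .$$

*Proof.* We minimize $\frac12(x-x^*)^TQ(x-x^*)$ over $x\ge0$, with $Q$ positive definite, $B_i=1$ and $L_i=Q_{ii}$. For any $\lambda>0$, this objective equals $\frac12\|Ax-v\|^2+\lambda\|x\|_1$ on the feasible set, up to a constant, where $A=Q^{1/2}$ and $v=A^{-1}(Qx^*+\lambda\mathbf 1)$. We give one example for each term of the maximum.

For the first term, take two variables, with $Q_{11}=Q_{22}=1$, $Q_{12}=-(1-\mu)$ and $x^*=(1,1)$. A step replaces one component of $x^*-x$ by $1-\mu$ times the other. Both components are therefore at least $(1-\mu)^k$ at iteration $k$. As $Q\succeq\mu I$ and $\Delta_0=\mu$, we get $\Delta_k\ge(1-\mu)^{2k}\Delta_0$. It remains to use $K(\tau)\le2\tau+1$ and $1-\mu\ge4^{-\mu}$.

For the second term, take $M$ groups of $N=\lfloor\delta/\delta_F\rfloor$ variables, and let $s_j$ be the sum of group $j$. Define $\sigma=e^{-\theta}\in(0,1)$ by $(1-\sigma)^2/\sigma=4\mu/N$, so that $\theta\le2\sqrt{\mu/N}$. Put

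$$x^TQx=\mu\|x\|^2+\frac14\sum_{j<M}(s_j-s_{j+1})^2+\frac{1-\sigma}4s_M^2,$$

and let $x^*$ equal $\sigma^j$ on group $j$. Then $Q\succeq\mu I$ and $Q_{ii}\le1$.

Direct substitution shows that $Qx^*$ equals $N(1-\sigma)/4$ on the first group and vanishes elsewhere. Hence $\Delta_0=\mu N\sigma^2/(2(1-\sigma))$.

Let $j_k$ be the last group that meets $\mathcal I$ at iteration $k$. The later groups are null, so

$$\Delta_k\ge\frac{\mu N}2\sum_{j=j_k+1}^M\sigma^{2j}\ge\frac12\big(\sigma^{2j_k}-\sigma^{2M}\big)\Delta_0 .$$

The gradient vanishes beyond group $j_k+1$. Thus $j_k$ increases by at most one per iteration, with conditional probability at most $q_k(N/\delta+1/\delta_F)\le2q_k/\delta_F$. It follows that

$$\mathbb Ej_{K(\tau)}\le\bar j:=3+2\tau/\delta_F .$$

Choose $M\geq 2$ with $\sigma^{2M}\le\sigma^{2\bar j}/2$. Jensen's inequality gives $\mathbb E\Delta_{K(\tau)}\ge\frac14e^{-2\theta\bar j}\Delta_0$. The result follows from $\theta\le\sqrt2$ and $\theta\le2\sqrt{2\mu\delta_F/\delta}$. □

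**Remark 2.** The gap between the two algorithms is not due to the timing of the tests. Suppose that (3) holds and the solution is unique, and let Step 4 use an arbitrary conditional probability $\rho_k$. From (19) and Lemma 1(iv) with $\vartheta=\mu/2$,

$$\Delta_k\le\frac4\mu\sum_{i\in\mathcal I}D_i+2\xi_k .$$

The bounds (21) hold with $q_k'=\min\{q_k,\delta_F\rho_k\}$ in place of $q_k$. Since $\mathbb E\sum_kq_k\sum_{i\in\mathcal I}D_i\le\Delta_0$, it follows that $\mathbb E\sum_kq'_k\Delta_k\le\tau_*\Delta_0$.

Now mark instants separated by independent gaps, uniform in $[\delta_F,2\delta_F]$, and test when $[\tau_k,\tau_{k+1})$ contains one of them. Each gap contributes at least its excess over $\delta_F$ to $\sum_kq_k'$. So $j$ gaps contribute at least $j\delta_F/2$ with probability at least $1/2$. Hence $\lceil8\tau_*/\delta_F\rceil$ gaps multiply the expected error by at most $3/4$. By Remark 1(c), restoring demotions under this same schedule restores the lower bound of Theorem 1.

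## 6 Final remarks

We have shown that the factor $\delta$ in the complexity bound of Active BCDM is attained on smooth strongly convex problems, even though the method checks every block after each cycle. Without demotions, that factor is replaced by an additive term of order $\sqrt{\delta\delta_F/\mu}$ sweeps per halving of the error, and this order is exact for $\delta\ge\delta_F$.

These worst-case results do not conflict with the experiments of [8]. The constant $c$ in Theorem 1 is very small, so the theorem determines the dependence on $\delta$ but gives no estimate at the values tuned there. The hard problem also depends on $\varepsilon$, so the theorem does not concern the asymptotic rate on a fixed instance. We have not tested Algorithm 2 numerically, and $\bar m$ may be as large as $m$ on unfavorable data.

Two questions remain open. The function (9) is piecewise quadratic, and we do not know whether the whole factor $\delta$ can be lost on a Lasso problem. We also do not know whether Theorem 1 holds for $\mu<e^{-c\sqrt\delta}$, where our construction would need more levels than (5) allows.
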